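\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf Joint pricing and inventory control with jump-diffusion demand:
$(s,S,p)$ optimality and an exact condition for single-peaked prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a continuous-review inventory system with backlogging. The firm chooses prices from a compact set and orders at a fixed plus proportional cost, so as to maximize its long-run average profit. The holding/shortage cost is convex and polynomially bounded. Net demand has a positive mean at every price. It consists of a nondegenerate diffusion, whose drift $m$ and variance $2a(m)$ depend on the price, and of price-independent compound Poisson returns and bulk demands with finite moments. For constant variance and no jumps, Yao (2017) showed that an $(s,S,p)$ policy with a single-peaked price is optimal, provided that a free boundary problem has a solution. We remove this proviso and prove $(s,S,p)$ optimality throughout the larger model. We then show that the optimal price is single-peaked in the inventory level for all demand curves and costs if and only if there are no bulk demands and $a(m)=\alpha+\beta m$ with $\beta\geq0$ and $\alpha\geq\lambda\beta^2$, where $\lambda$ is the arrival rate of returns. For unit Poisson demand with returns, we prove that the optimal price is single-peaked, and that it peaks at a negative level when the volume of returns is large enough.
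\end{abstract}

\section{Introduction}

A firm that can change its price at any moment has two ways to move its inventory: it can order, and it can speed up or slow down its sales. When orders carry a fixed cost, two structural questions arise. One is whether ordering should follow an $(s,S)$ rule. The other is how the price should vary with the stock. The expected answer to the second is that the price is \emph{single-peaked}: it is low when stock is plentiful, rises as stock runs out, and falls again as a growing backlog brings the next order closer. This paper determines, within a class of jump-diffusion demand models, exactly when these answers are correct.

Under periodic review with a fixed cost, \citet{CSa} prove finite-horizon optimality of $(s,S,p)$ policies for additive demand by means of the $K$-concavity of \citet{Scarf}. They also show that $K$-concavity can fail when the price affects the noise. The infinite horizon is treated in \citet{CSb}, and continuous review with demand arriving at discrete epochs in \citet{CSc}. For Poisson demand, \citet{ChaoZhou} show that the optimal price is single-peaked with its peak at zero. Without pricing, discounted $(s,S)$ optimality is known for diffusion demand with positive jumps \citep{BB,Yamazaki}.

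The closest work to ours is \citet{Yao}. There, demand is a Brownian motion with price-dependent drift and constant variance. Theorem 2.1 of that paper assumes that a free boundary problem has a solution. It concludes that an $(s,S,p)$ policy is optimal among the policies that do not order above some level, and that the price is single-peaked with a nonpositive turning point. Yao attributes a negative turning point to customer returns, and conjectures that returns would produce the same effect under Poisson demand.

Three other papers control the drift of a Brownian inventory together with its replenishment. \citet{CWY} allow the variance to depend on the price, but exclude backlogs and optimize over piecewise constant prices. \citet{BST} obtain an $(s,S,p)$ policy through quasi-variational inequalities and a two-point boundary value problem. \citet{CaoYao} prove existence for the free boundary problem of a model with two-sided impulses and find a unimodal optimal drift; their model has constant variance, no jumps and no backlogs. We know of no earlier result that combines pricing and a fixed cost with price-dependent variance and jumps of both signs, or that gives a necessary condition for a single-peaked price.

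In our model, a price that induces the demand rate $m$ also induces the variance $2a(m)$, where $a$ is any positive continuous function. Returns and bulk demands arrive as a price-independent compound Poisson process with finite moments. Prices lie in a compact set, mean net demand is positive, and the holding/shortage cost is convex and polynomially bounded. Under the long-run average criterion we make three contributions.

First, the free boundary problem always has a solution of polynomial growth, and the resulting $(s,S,p)$ policy is optimal among all nonanticipating policies (Theorem \ref{thm:opt}). The main step is that the relative value function is $K$-concave even though the price affects the noise. We prove this by adapting the concavity maximum principle of \citet{Korevaar} and \citet{ALL} to Scarf's inequality.

Second, we characterize the noise for which the optimal price is single-peaked for all demand curves and costs (Theorem \ref{thm:shape}). There must be no bulk demands, and
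\[
a(m)=\alpha+\beta m,\qquad \beta\geq0,\qquad \alpha\geq\lambda\beta^2,
\]
where $\lambda$ is the arrival rate of returns. The sizes of the returns do not enter the inequality. Yao's model is the case $\beta=\lambda=0$.

Third, we settle the conjecture on Poisson demand for price-independent returns (Theorem \ref{thm:poisson}). The price is single-peaked with a nonpositive turning point. This point is negative if the volume of returns is large enough, but with a linear holding cost and few returns it stays at zero.

Section \ref{sec:model} gives the model and the results. As in \citet{Yao}, optimality rests on an upper bound, which is derived in Section \ref{sec:upper}. Section \ref{sec:pricing} solves the pricing equation for a given reorder level, and Section \ref{sec:optimal} constructs the optimal policy. Sections \ref{sec:shape} and \ref{sec:poisson} treat the shape of the price and the Poisson model, and Section \ref{sec:conclusion} concludes. We write $x^\pm=\max\{\pm x,0\}$. The derivative of a convex function, and any derivative at the left end of an interval, is a right derivative. The letter $C$ denotes a constant that may change from line to line.

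\section{Model and main results}\label{sec:model}

\subsection{Model}

We distinguish the \emph{noise} $(a,\nu)$ from the \emph{data} $(P,\mu,h,K,k)$. The following assumptions hold throughout.

\begin{assumption}[noise]\label{as:noise}
The measure $\nu$ on $\R\setminus\{0\}$ is finite, possibly zero, and has finite moments of all orders. We put $\lambda=\nu(\R)$ and $\rho=\int y\,\nu(\mathrm dy)$. The function $a:(\rho^+,\infty)\to(0,\infty)$ is continuous.
\end{assumption}

\begin{assumption}[data]\label{as:data}
The price set $P\subset[0,\infty)$ is nonempty and compact. The demand curve $\mu:P\to(\rho^+,\infty)$ is continuous and strictly decreasing. The holding/shortage cost $h$ is convex and polynomially bounded, and $h(z)>h(0)=0$ for $z\neq0$. An order of size $\xi>0$ costs $K+k\xi$, where $K>0$ and $k\geq0$.
\end{assumption}

Let $B$ be a standard Brownian motion and $R$ a compound Poisson process with L\'evy measure $\nu$, both relative to a filtration satisfying the usual conditions. Under the prices $(p_t)$, cumulative net demand is
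\[
D_T=\int_0^T\mu(p_t)\dd t+\int_0^T\sqrt{2a(\mu(p_t))}\dd B_t-R_T .
\]
Positive jumps of $R$ are \emph{returns}, and negative jumps are \emph{bulk demands}.

An \emph{admissible policy} $\phi$ consists of such a probability space, a predictable $P$-valued price process, an increasing sequence of stopping times $\tau_i\to\infty$ (possibly infinite), and $\mathcal F_{\tau_i}$-measurable quantities $\xi_i>0$. The inventory level is $Z_T=x-D_T+\sum_{\tau_i\leq T}\xi_i$. As in \citet{Yao}, revenue is $\int p_t\dd D_t$, so its expected rate is $p_t(\mu(p_t)-\rho)$. A policy is \emph{optimal} if it maximizes
\[
\AP(x,\phi)=\liminf_{T\to\infty}\frac{\E\,\Gamma_T}{T},\qquad
\Gamma_T=\int_0^T\big[p_t(\mu(p_t)-\rho)-h(Z_t)\big]\dd t-\sum_{\tau_i\leq T}(K+k\xi_i).
\]

\subsection{Main results}

Let $s<S$ and let $p:(s,\infty)\to P$ be a Borel function. The \emph{$(s,S,p)$ policy} orders up to $S$ whenever the inventory is at or below $s$, and charges $p(z)$ at level $z$. A one-dimensional stochastic differential equation with bounded Borel coefficients and diffusion coefficient bounded away from zero has a weak solution, unique in law \citep[Theorem 5.5.15]{KS}. Joining such solutions at the jump and order times defines the policy. We call $p$ \emph{single-peaked} if there are no $z_1<z_2<z_3$ with $p(z_2)<\min\{p(z_1),p(z_3)\}$.

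It is convenient to use the demand rate as the control. Let $M=\mu(P)$, with smallest element $\underline m$ and largest element $\bar m$. For $m\in M$ let $r(m)=(\mu^{-1}(m)-k)(m-\rho)$, and define
\begin{gather*}
If(z)=\int[f(z+y)-f(z)]\,\nu(\mathrm dy),\qquad L_mf=a(m)f''-mf'+If,\\
\Pi(m,w,v)=a(m)v-mw+r(m),\qquad \pi(w,v)=\max_{m\in M}\Pi(m,w,v),\\
\cH f=\max_{m\in M}\{L_mf+r(m)\}=\pi(f',f'')+If.
\end{gather*}
Note that $\pi$ is increasing in $v$. Let $\mathcal V_s$ be the set of polynomially bounded functions on $\R$ that vanish on $(-\infty,s]$ and are $C^2$ on $[s,\infty)$. The free boundary problem is to find $s<S$, $\gamma\in\R$ and $V\in\mathcal V_s$ with
\begin{equation}\label{eq:fbp}
\cH V=h+\gamma\ \text{ on }[s,\infty),\qquad V'(s)=0,\qquad V(S)=\max_{\R}V=K.
\end{equation}
Given a solution, let $m^*(z)$ be the largest maximizer of $\Pi(\cdot,V'(z),V''(z))$, and let $p^*(z)=\mu^{-1}(m^*(z))$ for $z\geq s$. These functions are semicontinuous, hence Borel.

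\begin{theorem}\label{thm:opt}
Under Assumptions \ref{as:noise} and \ref{as:data}, problem \eqref{eq:fbp} has a solution. For every solution and every initial level, the $(s,S,p^*)$ policy is optimal and its average profit is $\gamma$.
\end{theorem}

\begin{theorem}\label{thm:shape}
For noise satisfying Assumption \ref{as:noise}, the following are equivalent.
\begin{itemize}
\item[(a)] For all data satisfying Assumption \ref{as:data}, some $(s,S,p)$ policy with a single-peaked $p$ is optimal.
\item[(b)] $\nu((-\infty,0))=0$, and $a(m)=\alpha+\beta m$ with $\beta\geq0$ and $\alpha\geq\lambda\beta^2$.
\end{itemize}
If (b) holds, then for every solution of \eqref{eq:fbp} there is $\hat z\in(s,0]$ such that $p^*$ is nondecreasing on $[s,\hat z]$ and nonincreasing on $[\hat z,\infty)$. One can take $\hat z=0$ if $\alpha=0$. One can take $\hat z<0$ if $\beta=0$, or if $\alpha>0$ and $h$ is differentiable at $0$.

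If (b) fails, then (a) fails for some data in which $P$ is an interval, $\mu$ is smooth with $\mu'<0$, and $k>0$.
\end{theorem}

\begin{remark}
For $\nu=0$ and $a\equiv\sigma^2/2$, the function $k+V'$ plays the role of $w^*$ in \citet{Yao}, with polynomial growth replacing the condition at infinity used there. Theorems \ref{thm:opt} and \ref{thm:shape} and Proposition \ref{prop:w} then give both conclusions of Yao's theorem. They need neither its existence hypothesis, nor smoothness of $\mu$ or $h$, nor strict convexity of $h$, nor a restriction on where orders are placed.
\end{remark}

\begin{example}
Suppose that there are no bulk demands and that the variance is $\sigma_0^2+\sigma_1^2m$, as in the diffusion approximation of a price-sensitive Poisson stream with background noise. Condition (b) reads $2\sigma_0^2\geq\lambda\sigma_1^4$. If $\sigma_0=\lambda=0$, the price peaks at zero, although demand increments can be negative. So negative increments alone do not move the peak below zero.
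\end{example}

\begin{example}
Suppose that $\nu=0$ and that the variance is proportional to $m^\theta$. Then (a) holds exactly for $\theta=0$ and $\theta=1$. In particular it fails for multiplicative noise, $\theta=2$.
\end{example}

Statement (a) ranges over all demand curves, including those with a large maximal rate or a nonconcave revenue. For a particular curve, less may be needed.

\begin{proposition}\label{prop:concave}
Let $\nu=0$ and let $M$ be an interval. Suppose that, on $M$, the function $r$ is concave, $a$ is convex and nondecreasing, and $a(m)/m$ is nonincreasing. Then $p^*$ is single-peaked.
\end{proposition}

This covers, for instance, linear demand with $a(m)=\alpha+\beta m+cm^2$ when the coefficients are nonnegative and $c\bar m^2\leq\alpha$.

Our last result concerns the \emph{Poisson model}. Here the two integrals in $D$ are replaced by a counting process with intensity $\mu(p_t)$, the measure $\nu$ is carried by $\{1,2,\dots\}$, and inventory levels and order sizes are integers. The criterion is unchanged.

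\begin{theorem}\label{thm:poisson}
In the Poisson model there are an optimal $(s,S,p^*)$ policy and an integer $\hat z$ with $s<\hat z\leq\min\{S,0\}$ such that $p^*$ is nondecreasing up to $\hat z$ and nonincreasing from $\hat z$ on. Let $\vartheta=h(-1)/(h(-1)+h(1))$. If $\rho>\vartheta\bar m$, one can take $\hat z<0$. If $\rho\leq\vartheta\underline m$ and $h$ is linear on $[0,\infty)$, one can take $\hat z=0$.
\end{theorem}

\section{Upper bound}\label{sec:upper}

Call a policy \emph{capped at $b$} if no order leaves the inventory above $b$. The next lemma adapts the comparison theorem of \citet[Theorem 2]{HYZ} to our demand process. Its proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:cap}
There is a constant $C$ such that, for each admissible $\phi$ and each integer $b\geq1$, some admissible $\phi_b$ capped at $b$ satisfies $\AP(x,\phi_b)\geq\AP(x,\phi)-C/b$.
\end{lemma}

\begin{proposition}\label{prop:upper}
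Let $f\in\mathcal V_s$ have polynomially bounded first and second derivatives, with $f'(s)=0$. Suppose that
\begin{align}
&\ell(m,z):=h(z)+\gamma-r(m)-L_mf(z)\geq0 &&\text{for }m\in M,\ z\in\R,\label{eq:ub1}\\
&f(z_2)-f(z_1)\leq K &&\text{for }z_1<z_2.\label{eq:ub2}
\end{align}
Then $\AP(x,\phi)\leq\gamma$ for every $x$ and every admissible $\phi$. If $\phi$ is an $(s',S',p)$ policy, then
\begin{equation}\label{eq:loss}
\gamma-\AP(x,\phi)=\limsup_{T\to\infty}\frac1T\,\E\Big[\int_0^T\ell(\mu(p_t),Z_t)\dd t+\sum_{\tau_i\leq T}(K-\Delta_if)\Big],
\end{equation}
where $\Delta_if$ is the change in $f(Z)$ caused by the $i$th order.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:cap} we may assume that $\phi$ is capped at some $b$. Then
\[
x-D_T\leq Z_T\leq\max\{x,b\}+2\sup_{t\leq T}|D_t|,
\]
so $\sup_{t\leq T}|Z_t|$ has all moments, and the local martingales below are martingales. It\^o's formula holds for functions with an absolutely continuous derivative \citep[Theorem IV.71]{Protter}. Applied to $f(z)+kz$, it gives
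\begin{equation}\label{eq:ito}
\begin{split}
\E\,\Gamma_T={}&\gamma T+f(x)+kx-\E[f(Z_T)+kZ_T]\\
&-\E\Big[\int_0^T\ell(\mu(p_t),Z_t)\dd t+\sum_{\tau_i\leq T}(K-\Delta_if)\Big].
\end{split}
\end{equation}

For $j\geq3$ let $f_j(z)=((z-b)^+)^j$. Orders do not change $f_j(Z)$. As $z\to\infty$ we have $L_mf_j(z)/z^{j-1}\to-j(m-\rho)<0$ uniformly in $m$, so $L_mf_j$ is bounded above. Hence $\E f_j(Z_T)=O(T)$. By the Cauchy--Schwarz inequality every moment of $Z_T^+$ is $O(\sqrt T)$, and so $\E|f(Z_T)|=o(T)$.

If $\AP(x,\phi)>-\infty$, then $\int_0^T\E|Z_t|\dd t=O(T)$, because $h$ grows at least linearly. Thus $\E|Z_T|/T\to0$ along some sequence, and \eqref{eq:ito} yields $\AP(x,\phi)\leq\gamma$. An $(s',S',p)$ policy is capped and keeps $Z$ bounded below. For it $\E|Z_T|=o(T)$, and \eqref{eq:ito} gives \eqref{eq:loss}.
\end{proof}

\section{Optimal pricing under a given reorder level}\label{sec:pricing}

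In this section we solve the equation in \eqref{eq:fbp} for fixed $s$ and $\gamma$. For an integer $j\geq1$, dominated convergence gives $z^{1-j}L_m[(z^+)^j]\to-j(m-\rho)$ as $z\to\infty$, uniformly in $m\in M$. Hence $\varphi_j(z)=C_j((z+Q_j)^+)^j$, with $C_j$ and $Q_j$ large, satisfies
\begin{equation}\label{eq:barrier}
L_m\varphi_j(z)\leq-(1+z)^{j-1}\qquad\text{for }z\geq0,\ m\in M.
\end{equation}

\begin{lemma}\label{lem:max}
Let $U=(s,b)$ with $b\leq\infty$. Let $f$ be continuous and polynomially bounded on $\R$, with a locally Lipschitz derivative on $U$. If $f\leq0$ outside $U$ and $\max_mL_mf\geq0$ a.e.\ on $U$, then $f\leq0$.
\end{lemma}

\begin{proof}
Otherwise, for large $j$ and small $\varepsilon>0$, the function $\tilde f=f-\varepsilon\varphi_j(\cdot-s)$ has a positive global maximum at some $z_0\in U$. There $\tilde f'=0$ and $I\tilde f\leq0$, and both functions are continuous. Since $\max_mL_m\tilde f\geq\varepsilon$ a.e.\ on $U$, we get $\tilde f''>0$ a.e.\ near $z_0$. This is impossible at a maximum.
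\end{proof}

Because $\max_mL_m(f_1-f_2)\geq\cH f_1-\cH f_2$, the lemma gives a \emph{comparison principle} for such functions: if $\cH f_1\geq\cH f_2$ on $U$ and $f_1\leq f_2$ outside $U$, then $f_1\leq f_2$. We also note that $\cH V=g$ is equivalent to
\begin{equation}\label{eq:F}
V''=F(V',g-IV),\qquad F(w,\eta)=\min_{m\in M}\frac{\eta+mw-r(m)}{a(m)},
\end{equation}
and that $F$ is Lipschitz.

\begin{proposition}\label{prop:dirichlet}
For all $s,\gamma\in\R$ there is a unique $V=V_{s,\gamma}\in\mathcal V_s$ with $\cH V=h+\gamma$ on $[s,\infty)$. The functions $V'$ and $V''$ are polynomially bounded, and $V(z)/z\to-\infty$ as $z\to\infty$. Both $V'_{s,\gamma}(s)$ and $\max V_{s,\gamma}$ are continuous in $(s,\gamma)$.
\end{proposition}

\begin{proof}
Uniqueness follows by comparison. Put $g=h+\gamma$ and fix $b>s+1$. Consider the Banach space of $C^1$ functions on $[s,b]$ that vanish at both ends, extended by zero to $\R$. Let $\mathcal TV$ be the element with second derivative $F(V',g-IV)$. The map $\mathcal T$ is continuous and compact. By Schaefer's theorem \citep[Theorem 11.3]{GT}, it has a fixed point if the solutions of $V=\theta\mathcal TV$, $0<\theta\leq1$, form a bounded set.

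Such a $V$ solves the equation on $(s,b)$ with $a/\theta$ in place of $a$. Since $\varphi_1''=0$ on $[0,\infty)$, comparison with $\pm C\varphi_1(\cdot-s)$ bounds $|V|$ independently of $\theta$. Then $|V''|\leq C(1+|V'|)$, and $V'$ vanishes somewhere, so Gronwall's inequality bounds $|V'|$. We obtain a solution $V_b$ on $[s,b]$.

For large $j$, comparison with $\pm C\varphi_j(\cdot-s)$ gives $|V_b(z)|\leq C(1+z-s)^j$ on $[s,\infty)$, uniformly in $b$. Hence $|V_b''|\leq C(1+z-s)^j+C|V_b'|$ on $[s,b]$. The mean value theorem and Gronwall's inequality on intervals of length one give $|V_b'|+|V_b''|\leq C(1+z-s)^j$. By the Arzel\`a--Ascoli theorem, dominated convergence and \eqref{eq:F}, a subsequence converges as $b\to\infty$, in $C^2$ on compact subsets of $[s,\infty)$, to a solution with the same bounds.

Let $N>0$. For the function $f(z)=C-Nz$, the value $\cH f$ is a constant that does not depend on $C$. So $\cH f\leq g$ on some half-line $(z_N,\infty)$ with $z_N>s$. Choose $C$ so that $V\leq f$ on $(-\infty,z_N]$. Comparison gives $V\leq f$ everywhere, and therefore $V(z)/z\to-\infty$.

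All these bounds are locally uniform in $(s,\gamma)$. By compactness and uniqueness, $V_{s,\gamma}(s+\cdot)$ depends continuously on $(s,\gamma)$ in $C^1$ on compact subsets of $[0,\infty)$. Together with the bound $V(z)\leq C-z$, this proves the last assertion.
\end{proof}

From now on we write $w=V'$, $v=V''$, $\eta=h+\gamma-IV$ and $a^*=a(m^*)$, where $m^*$ is defined from $V$ as in Section \ref{sec:model}.

\begin{lemma}\label{lem:diff}
Let $V=V_{s,\gamma}$ satisfy $V'(s)=0$. Then $v$ is locally Lipschitz on $[s,\infty)$, and a.e.\ on this set
\begin{equation}\label{eq:diff}
a^*v'-m^*v=\eta'=h'-Iw,\qquad\text{that is,}\qquad L_{m^*}w=h'.
\end{equation}
\end{lemma}

\begin{proof}
We have $V\in C^1(\R)$ and $(IV)'=Iw$. So $\eta$ and $v=F(w,\eta)$ are locally Lipschitz. Let $z>s$ be a point at which both are differentiable. The function $x\mapsto\Pi(m^*(z),w(x),v(x))-\eta(x)$ is nonpositive and vanishes at $z$, so its derivative at $z$ is zero.
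\end{proof}

If there are no bulk demands, $IV(z)$ involves only values of $V$ on $[z,\infty)$. In that case the same proof gives \eqref{eq:diff}, with $g'$ for $h'$, for a solution of $\cH V=g$ with $g$ convex, whatever its boundary values.

\section{Optimal policy}\label{sec:optimal}

We first choose $s$ and $\gamma$, and then establish the property of $V$ that yields \eqref{eq:ub1} and \eqref{eq:ub2}.

\begin{proposition}\label{prop:exist}
Problem \eqref{eq:fbp} has a solution.
\end{proposition}

\begin{proof}
Let $\chi(z)=z^+/C_0$ with $C_0=\bar m+\int|y|\,\nu(\mathrm dy)$, so that $L_m\chi\geq-1$ on $(0,\infty)$. For $\gamma_1<\gamma_2$, comparison gives $V_{s,\gamma_2}+(\gamma_2-\gamma_1)\chi(\cdot-s)\leq V_{s,\gamma_1}$. Therefore
\[
V_{s,\gamma_1}'(s)-V_{s,\gamma_2}'(s)\geq(\gamma_2-\gamma_1)/C_0 .
\]
By Proposition \ref{prop:dirichlet}, there is a unique $\gamma(s)$ with $V'_{s,\gamma(s)}(s)=0$, and both $\gamma(s)$ and $\kappa(s)=\max V_{s,\gamma(s)}$ are continuous in $s$. It suffices to show that $\kappa$ takes the value $K$.

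For $s=0$, \eqref{eq:diff} and Lemma \ref{lem:max} give $w\leq0$. So $\kappa(0)=0$.

Now let $s\to-\infty$. We have $h'\leq-h(-1)$ on $(-\infty,-1)$, and $h'$ is polynomially bounded. Hence there are $j$ and positive numbers $\varepsilon_s\to0$ such that
\[
h'(s+x)\leq-h(-1)+\varepsilon_s(1+x)^{j-1}\qquad\text{for }x\geq0.
\]
By \eqref{eq:barrier} and \eqref{eq:diff}, Lemma \ref{lem:max} applies on $(0,\infty)$ to $h(-1)\chi-\varepsilon_s\varphi_j-w(s+\cdot)$, so this function is nonpositive. Integrating, we get $\liminf_{s\to-\infty}\kappa(s)\geq h(-1)\int_0^b\chi(x)\dd x$ for every $b>0$. Thus $\kappa(s)\to\infty$.
\end{proof}

A function $f$ is \emph{$K$-concave} if
\begin{equation}\label{eq:Kconc}
(1-\theta)f(x)+\theta(f(z)-K)\leq f(y)\qquad\text{whenever }x<y<z,\quad \theta=\frac{y-x}{z-x}.
\end{equation}

\begin{proposition}\label{prop:Kconc}
For every solution of \eqref{eq:fbp}, $V$ is $K$-concave on $\R$.
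\end{proposition}

\begin{proof}
For $x<y<z$ let
\begin{gather*}
\Phi(x,y,z)=(1-\theta)V(x)+\theta(V(z)-K)-V(y)=V(x)-V(y)+(y-x)q,\\
q=\frac{V(z)-K-V(x)}{z-x}.
\end{gather*}
Suppose that $\Phi$ is positive somewhere. Let $\varphi=\varphi_j(\cdot-s)$, with $j$ larger than the order of growth of $V$. For small $\varepsilon>0$, the function $\Psi=\Phi-\varepsilon\varphi(y)$ has a positive supremum.

\emph{The supremum is attained.} Since $V\leq K$, we have $\Phi\leq0$ when $y\leq s$, and $\Phi\leq K-V(y)$ always. If $x<s<y$, replacing $x$ by $s$ lowers $\theta$ and does not lower $\Phi$. So there is a maximizing sequence with $s\leq x<y\leq C$. For $x\in[s,C]$, the slope $q$ is bounded above, and it tends to $-\infty$ uniformly as $z\to\infty$. Hence $y-x$ stays away from zero along the sequence, and then $z$ stays bounded. Finally, $z-y\to0$ would give $\Phi\to-K$. Thus $\Psi$ attains its supremum at some $s\leq x<y<z$.

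\emph{Conditions at the maximum.} Let $\Lambda$ be the line of slope $q$ through $(x,V(x))$ and $(z,V(z)-K)$, and put $W=V+\varepsilon\varphi$. Then $\Psi=\Lambda(y)-W(y)$. Varying $x$ shows that $V\leq\Lambda$ on $(-\infty,y)$. Varying $z$ shows that $V-K\leq\Lambda$ on $(y,\infty)$. Varying $y$ shows that $W-\Lambda$ has a local minimum at $y$. Since $V\in C^1(\R)$, it follows, also when $x=s$, that
\[
V'(x)=V'(z)=W'(y)=q,\qquad V''(x)\leq0,\qquad V''(z)\leq0,\qquad W''(y)\geq0.
\]
A common translation of the three points cannot increase $\Psi$. Integrating over translations with respect to $\nu$ gives $(1-\theta)IV(x)+\theta IV(z)\leq IW(y)$. Therefore
\begin{align*}
(1-\theta)h(x)+\theta h(z)+\gamma&=(1-\theta)\cH V(x)+\theta\cH V(z)\\
&\leq\pi(q,0)+IW(y)\leq\cH W(y)\leq h(y)+\gamma-\varepsilon,
\end{align*}
where the last step uses \eqref{eq:barrier}. This contradicts the convexity of $h$.
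\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:opt}}]
Existence is Proposition \ref{prop:exist}. We check that $f=V$ satisfies the hypotheses of Proposition \ref{prop:upper}. The growth conditions follow from Proposition \ref{prop:dirichlet}. For $x<z_1<z_2$, \eqref{eq:Kconc} and $V\leq K$ give
\begin{equation}\label{eq:gap}
V(z_1)\geq(1-\theta)V(x)+V(z_2)-K.
\end{equation}
Taking $x<s$ proves \eqref{eq:ub2}.

Inequality \eqref{eq:ub1} holds on $[s,\infty)$ by \eqref{eq:fbp}. On $(-\infty,s)$ it says that $G\leq0$, where
\[
G(z)=\pi(0,0)+\int V(z+y)\,\nu(\mathrm dy)-h(z)-\gamma .
\]
The function $G$ is $\lambda K$-concave. At $S$ we have $V=K$, $V'=0$ and $V''\leq0$, so the equation gives $G(S)\geq\lambda K$. By \eqref{eq:ub2}, $V\geq0$ on $[s,S]$. Hence $V''(s)\geq0$, and the equation gives $G(s)\leq0$. For $z<s$, the $\lambda K$-concavity of $G$ at $z<s<S$ now yields
\[
(1-\theta)G(z)\leq G(s)-\theta(G(S)-\lambda K)\leq0.
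\]
So $\gamma$ is an upper bound. Under the $(s,S,p^*)$ policy the right side of \eqref{eq:loss} vanishes, and the bound is attained.
\end{proof}

To rule out single-peaked prices later, we need to know that all optimal $(s,S,p)$ policies charge essentially the same prices.

\begin{lemma}\label{lem:unique}
Suppose that a solution of \eqref{eq:fbp} has $V''(s)>0$, and that an $(s',S',p)$ policy is optimal. Then $s'\leq s$, and $\mu(p(z))$ maximizes $\Pi(\cdot,w(z),v(z))$ for a.e.\ $z>s$.
\end{lemma}

\begin{proof}
The cycles between consecutive orders are independent and identically distributed. By \eqref{eq:barrier} and It\^o's formula, their mean length is at most $\varphi_1(S'-s')$, and the time of the first order also has a finite mean. By \eqref{eq:loss} and the renewal--reward theorem, the nonnegative loss accumulated in a cycle is zero almost surely.

Until $R$ jumps, a cycle follows a regular diffusion. So with positive probability the cycle ends with an order placed exactly at $s'$, and hence $V(S')-V(s')=K$. If $s'>s$, there is $x\in(s,s')$ with $V(x)>0$, and \eqref{eq:gap} gives $V(S')-V(s')<K$. Thus $s'\leq s$. The diffusion, killed at $s'$ and at the first jump, also spends a positive expected time in every subset of $(s',\infty)$ of positive Lebesgue measure. Hence $\ell(\mu(p(z)),z)=0$ for a.e.\ $z>s$.
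\end{proof}

\section{Shape of the optimal price}\label{sec:shape}

\subsection{Sufficiency}

Fix a solution of \eqref{eq:fbp}. Without bulk demands, the marginal value $w$ is single-peaked for every variance function.

\begin{proposition}\label{prop:w}
Let $\nu((-\infty,0))=0$. There is $z^*$ with $s<z^*<\min\{S,0\}$ such that $v>0$ on $[s,z^*)$ and $v<0$ on $(z^*,\infty)$. Moreover, $\eta'<0$ on $[s,z^*)$ and $\eta'>0$ on $(0,\infty)$.
\end{proposition}

\begin{proof}
Let $\bar\nu(y)=\nu((y,\infty))$ and $\omega(z)=\exp(-\int_s^zm^*/a^*)$. For $z\geq s$, Fubini's theorem and \eqref{eq:diff} give
\begin{equation}\label{eq:tail}
Iw(z)=\int_z^\infty\bar\nu(x-z)v(x)\dd x,\qquad (\omega v)'=\omega\eta'/a^*\quad\text{a.e.}
\end{equation}

Let $x\geq s^+$ and $f=(w-w(x))1_{[x,\infty)}$. As all jumps are upward, $L_{m^*}f=h'\geq0$ a.e.\ on $(x,\infty)$. Lemma \ref{lem:max} gives $f\leq0$, so $v(x)\leq0$. Since $V(s)=w(s)=0$ and $V(S)>0$, the function $v$ is positive somewhere, and so $s<0$. On $(0,\infty)$ we now have $\eta'=h'-Iw>0$. Thus $\omega v$ is strictly increasing and nonpositive on $[0,\infty)$, which forces $v<0$ there.

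Let $z^*\in(s,0)$ be the largest zero of $v$. Then $v<0$ on $(z^*,\infty)$. By \eqref{eq:tail} and the right continuity of $\eta'$, we have $\eta'(z^*)\leq0$. For $s\leq z\leq z^*$ write
\[
\eta'(z)=e(z)-\int_z^{z^*}\bar\nu(x-z)v(x)\dd x,\qquad
e(z)=h'(z)+\int_{z^*}^\infty\bar\nu(x-z)|v(x)|\dd x .
\]
We claim that $e<0$ on $[s,z^*)$. If $\nu=0$, then $e=h'<0$. Otherwise the last integral is strictly increasing in $z$, so $e(z)<e(z^*)=\eta'(z^*)\leq0$.

Integrating the second identity in \eqref{eq:tail} from $z$ to $z^*$ now gives $v^-(z)\leq C\int_z^{z^*}v^-(x)\dd x$. By Gronwall's inequality, $v\geq0$ on $[s,z^*]$. Hence $\eta'\leq e<0$ on $[s,z^*)$, and \eqref{eq:tail} shows that $v>0$ there. Finally, $w>0$ on $(s,z^*]$ and $w(S)=0$, so $z^*<S$.
\end{proof}

When the variance depends on the price, $p^*$ depends on both $w$ and $v$, and Proposition \ref{prop:w} does not determine its shape. Suppose that there are no bulk demands and that $a(m)=\alpha+\beta m$. Then
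\begin{equation}\label{eq:u}
\Pi(m,w,v)=\alpha v+r(m)-mu,\qquad u=w-\beta v.
\end{equation}
The largest maximizer of $r(m)-mu$ is nonincreasing in $u$, so $p^*$ is a nondecreasing function of $u$. Let $\beta>0$. By \eqref{eq:diff},
\begin{equation}\label{eq:psi}
a^*u'=\psi\quad\text{a.e.},\qquad\text{where}\quad\psi=\alpha v-\beta\eta'=\alpha v+\beta Iw-\beta h'.
\end{equation}
The function $\psi$ is locally of bounded variation. Using $\beta v'=v-\psi/a^*$ and $(Iw)'=Iv$, we obtain the identity of measures
\begin{equation}\label{eq:key}
\begin{gathered}
\mathrm d\psi+\frac{\alpha}{\beta a^*}\,\psi\dd z=A(z)\dd z-\beta\dd h',\\
A(z)=\frac{\alpha-\lambda\beta^2}{\beta}\,v(z)+\beta\int v(z+y)\,\nu(\mathrm dy).
\end{gathered}
\end{equation}
Its derivation uses only \eqref{eq:diff}, and it holds for either sign of $\alpha-\lambda\beta^2$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:shape} when (b) holds}]
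We find $\hat z$ such that $u$ increases on $[s,\hat z]$ and decreases on $[\hat z,\infty)$. Statement (a) then follows from Theorem \ref{thm:opt}.

If $\beta=0$, then $u=w$, and we take $\hat z=z^*$. If $\alpha=0$, then $\beta>0$ and $\lambda=0$, so $\psi=-\beta h'$, and we take $\hat z=0$.

Let $\alpha,\beta>0$. By Proposition \ref{prop:w}, $\psi>0$ on $[s,z^*)$ and $\psi<0$ on $(0,\infty)$. On $(z^*,\infty)$ both terms of $A$ are nonpositive and at least one is negative. Also $\mathrm dh'\geq0$. By \eqref{eq:key}, the function $\psi(z)\exp(\int_s^z\alpha/(\beta a^*))$ is strictly decreasing on $(z^*,\infty)$. So there is $\hat z\in[z^*,0]$ with $\psi>0$ a.e.\ on $(s,\hat z)$ and $\psi<0$ on $(\hat z,\infty)$, and \eqref{eq:psi} gives the claim. If $h$ is differentiable at $0$, then $\psi(0-)=\alpha v(0)+\beta Iw(0)<0$, and so $\hat z<0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:concave}}]
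Let $\delta_z(m)=\pi(w(z),v(z))-\Pi(m,w(z),v(z))$. The rate $m^*(z)$ is the largest minimizer over $m$ of
\[
f_m(z)=\frac{h(z)+\gamma+mw(z)-r(m)}{a(m)}=v(z)+\frac{\delta_z(m)}{a(m)}.
\]
For $m'<m$, the assumptions on $a$ give $f_m-f_{m'}=c_1w-c_2h+c_3$ with constants $c_1,c_2\geq0$. This function is nondecreasing on $[s,z^*]$ and nonincreasing on $[0,\infty)$. It is concave on $[z^*,0]$, where $a^*v'=m^*v+h'\leq0$ a.e. Hence it is single-peaked. Its monotonicity on $[s,z^*]$ also shows that $m^*$ is nonincreasing there.

Suppose that $z_1<z_2<z_3$ and $m^*(z_2)>\max\{m^*(z_1),m^*(z_3)\}$. Then $z_2>z^*$, and we may replace $z_1$ by $\max\{z_1,z^*\}$. Put $m=m^*(z_2)$ and $m'=\max\{m^*(z_1),m^*(z_3)\}$. For $z\in\{z_1,z_3\}$ we have $v(z)\leq0$, so $\delta_z$ is convex. It vanishes at $m^*(z)\in(0,m']$ and is positive at $m$. Therefore
\[
\delta_z(m')\leq\frac{m'-m^*(z)}{m-m^*(z)}\,\delta_z(m)<\frac{m'}{m}\,\delta_z(m)\leq\frac{a(m')}{a(m)}\,\delta_z(m).
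\]
So $f_m-f_{m'}$ is positive at $z_1$ and $z_3$ and nonpositive at $z_2$, a contradiction.
\end{proof}

\subsection{Necessity}

We build the counterexamples by choosing $M$, $r$ and $V$ first and recovering the data afterwards. Say that $V$ has a \emph{valley} at $z_1<z_2<z_3$ if every maximizer of $\Pi(\cdot,w(z),v(z))$ at $z=z_2$ exceeds every maximizer at $z=z_1$ and at $z=z_3$.

\begin{lemma}\label{lem:realize}
Let $M\subset(\rho^+,\infty)$ be a compact interval and let $r$ be smooth on $M$. Let $g:\R\to\R$ be convex and polynomially bounded, with a unique minimizer. Suppose that $V\in\mathcal V_s$ satisfies $\cH V=g$ on $[s,\infty)$, $V'(s)=0$ and $V''(s)>0$, and has a valley in $(s,\infty)$. Then (a) fails for data of the kind described in Theorem \ref{thm:shape}.

If there are no bulk demands, the requirements $V=0$ on $(-\infty,s]$ and $V'(s)=0$ may be dropped.
\end{lemma}

\begin{proof}
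Translate the inventory axis so that $g$ is minimal at $0$, and let $h=g-g(0)$. Fix $k>0$. For large $C$, the function $m\mapsto k+(r(m)+C)/(m-\rho)$ is positive with a negative derivative on $M$. Let $\mu$ be its inverse. The function $r$ of Section \ref{sec:model} is then $r+C$, so $V=V_{s,\gamma}$ with $\gamma=g(0)+C$. By Proposition \ref{prop:dirichlet}, $K=\max V$ exists, and it is positive. Thus $V$ solves \eqref{eq:fbp}.

By continuity and compactness, the valley persists when $z_1,z_2,z_3$ vary in small neighborhoods. Lemma \ref{lem:unique} shows that no optimal $(s',S',p)$ policy has a single-peaked $p$.

For the last statement, subtract from $V$ its tangent at $s$, set the result to zero on $(-\infty,s)$, and replace $r(m)$ by $r(m)-V'(s)(m-\rho)$. Without bulk demands, this changes neither $\cH V$ nor the maximizers on $[s,\infty)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:shape} when (b) fails}]
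We verify the hypotheses of Lemma \ref{lem:realize} in three cases.

\medskip\noindent\emph{Case 1: there are bulk demands.}
Choose $s<0$ and $\delta>0$ with $c:=\delta\,\nu([s,-2\delta])>0$. Let $\rho_1=\int y^+\nu(\mathrm dy)$ and $M=[m_0,m_0+1]$, where $m_0>\rho_1+\lambda|s|$. For $0<\varepsilon<1$ define
\[
v_0(z)=\begin{cases}0,&z<s,\\ -z,&s\leq z\leq0,\\ -\varepsilon z,&z>0.\end{cases}
\]
For $m\in M$, bounding $v_0(z+y)-v_0(z)$ from below gives
\[
L_mv_0(z)\geq\begin{cases}m_0-\rho_1-\lambda|s|,&s<z<0,\\[2pt]
\varepsilon(m_0-\rho_1)+\int_{\{s\leq z+y\leq0\}}|z+y|\,\nu(\mathrm dy),&z>0.\end{cases}
\]
The last integral is at least $c$ for $0<z<\delta$. Take a nonzero smooth $\zeta\geq0$ with compact support in $(0,\delta)$, so small that $L_m\zeta\geq-c$ for all $m\in M$. Outside $(0,\delta)$ we have $L_m\zeta\geq0$. Then fix $\varepsilon$ so small that $v=v_0+\zeta$ is positive at some $x\in(0,\delta)$.

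Let $V\in\mathcal V_s$ have $V'(s)=0$ and $V''=v$. On $(s,\infty)$, the derivative of $L_mV$ jumps upward at $0$. Elsewhere it is locally Lipschitz with a.e.\ derivative $L_mv$, which is bounded below by a positive constant independent of $m$. So for every continuous $r$, the function $g=\cH V$ is strongly convex on $[s,\infty)$. Extend it to the left by a line with a sufficiently negative slope.

It remains to choose $r$. Let $z_1=0$, let $z_2$ minimize $w$ on $[0,x]$, and let $z_3$ maximize $w$ on $[x,\infty)$. The function $v$ is negative just to the right of $0$, positive at $x$, and negative on $[\delta,\infty)$. Hence $z_1<z_2<z_3$, $v$ vanishes at all three points, and $w(z_2)<c'<\min\{w(z_1),w(z_3)\}$ for some $c'$. With $r(m)=c'm$, the only maximizer is $m_0$ at $z_1$ and $z_3$, and $m_0+1$ at $z_2$. This is a valley.

\medskip\noindent\emph{Case 2: there are no bulk demands, and $a$ is not affine.}
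Choose $m_1<m_2<m_3$ for which the slopes $b_i=(a(m_3)-a(m_i))/(m_3-m_i)$, $i=1,2$, differ. Let $M=[m_1,m_3]$, $V(z)=-z^3/6$ and $s<\min\{0,b_1,b_2\}$. Then $V''(s)>0$. Also $(L_mV)''=m-\rho\geq m_1-\rho>0$, so $g=\cH V$ is strongly convex for every continuous $r$.

Put $\delta=|b_1-b_2|/4$. Choose a polynomial $r_0$ whose values at $m_1,m_2,m_3$ give, for $r=r_0$,
\[
\Pi(m_i,w(z),v(z))-\Pi(m_3,w(z),v(z))=\tfrac12(m_3-m_i)\big[\delta^2-(z-b_i)^2\big],\qquad i=1,2.
\]
Among the three rates, the unique best is $m_1$ at $z=b_1$, $m_2$ at $z=b_2$, and $m_3$ at $z=(b_1+b_2)/2$. Now let $r(m)=r_0(m)-N\prod_{i=1}^3(m-m_i)^2$. As $N\to\infty$, the maximizers over $M$ at these three points converge to $m_1$, $m_2$ and $m_3$ respectively. For large $N$ there is a valley.

\medskip\noindent\emph{Case 3: there are no bulk demands, $a(m)=\alpha+\beta m$, and (b) fails.}
Since $a>0$ on a half-line, $\beta\geq0$. Hence $\alpha<\lambda\beta^2$, which forces $\beta>0$.

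Fix $m_0>\rho$. For small $\varepsilon>0$ let $m_1=\rho+\varepsilon^{-2}$ and $M=[m_0,m_1]$, and begin with $r=0$. On $[0,\infty)$ set $V(z)=-\varepsilon^2(z^2/2+\beta z)$. There $v=-\varepsilon^2$ and $u=-\varepsilon^2z\leq0$. By \eqref{eq:u}, $m_1$ is a maximizer, and $g=\cH V$ is affine with slope $(m_1-\rho)\varepsilon^2=1$.

Put $z_3=-\varepsilon$. Extend $g$ continuously with slope $1$ on $[z_3,0]$, slope $q\in(-1,1)$ on $[-1,z_3]$, and slope $-1$ on $(-\infty,-1]$. This function is convex. Read from right to left, \eqref{eq:F} is a Volterra equation with a Lipschitz right side. By Picard iteration and Gronwall's inequality, it extends $V$ uniquely to $\R$. The extension depends continuously, in $C^2$ on compact sets, on $q$ and on uniformly small changes of $r$ that leave $\cH V$ unchanged on $[0,\infty)$. Identities \eqref{eq:psi} and \eqref{eq:key} hold with $g'$ for $h'$.

\emph{The interval $[z_3,0]$.} First solve the linear equation $L_{m_0}V=g$ on this interval. Since $u(0)=0$, the function $v$ is continuous at $0$. We have $a(m_0)v'=1+m_0v-Iw$ and $|Iw(z)|\leq\rho\sup_{x\geq z}|v(x)|$. Gronwall's inequality gives $v=O(\varepsilon)$, and so $a(m_0)v'=1+O(\varepsilon)$. For small $\varepsilon$ it follows that $v<0$ and $u'=v-\beta v'<0$. Thus $u>0$ on $[z_3,0)$, the maximizer is $m_0$, and the linear solution solves \eqref{eq:F}. Moreover,
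\[
v(z_3)=-\frac{\varepsilon}{a(m_0)}+O(\varepsilon^2),\qquad
\int v(z_3+y)\,\nu(\mathrm dy)=O\big(\varepsilon\,\nu((0,\varepsilon))+\varepsilon^2\big)=o(\varepsilon).
\]
Because $\alpha<\lambda\beta^2$, we can fix $\varepsilon$ so small that
\[
A(z_3)>0\qquad\text{and}\qquad q_0:=\alpha v(z_3)/\beta+Iw(z_3)\in(-1,1).
\]

\emph{The choice of $q$.} The solution on $[z_3,\infty)$ does not depend on $q$, and $\psi(z_3-)=\beta(q_0-q)$. For $q=q_0$, \eqref{eq:key} and $A(z_3)>0$ show that $\psi<0$ on some interval $[z_1,z_3)$. Take $z_1$ so close to $z_3$ that $v<0$ on $[z_1,\infty)$. By \eqref{eq:psi}, $u(z_1)>u(z_3)$. These last two properties persist for a nonzero $q$ slightly below $q_0$. For such a $q$, the function $g$ has a unique minimizer, and $u$ is strictly increasing just to the left of $z_3$. So there is $z_2\in(z_1,z_3)$ with
\begin{equation}\label{eq:valley}
0<u(z_2)<u(z_3)<u(z_1).
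\end{equation}

\emph{The choice of $r$.} Replace $r=0$ by
\[
r_n(m)=\big(e^{-n^2(m_1-m_0)}-e^{-n^2(m-m_0)}\big)/n .
\]
This function is increasing and vanishes at $m_1$, so $\cH V$ is unchanged on $[0,\infty)$. It tends to zero uniformly. Hence the new values $u_n(z_i)$ converge to those in \eqref{eq:valley}, and $v<0$ on $[z_1,\infty)$ for large $n$. The derivative $r_n'$ decreases strictly from $n$ to $ne^{-n^2(m_1-m_0)}$. For large $n$, the only maximizer at $z_i$ is therefore the root of $r_n'(m)=u_n(z_i)$, and it is largest for $i=2$. This is a valley.

\emph{The choice of $s$.} We need $s<z_1$ with $v(s)>0$. If there were none, $V$ would be concave. Then $IV\leq\rho w$, and $w\geq w(0)$ on $(-\infty,0]$. On this half-line we would get $g=\cH V\leq\max_m\{r_n(m)-(m-\rho)w(0)\}$, although $g$ is unbounded above there. So $s$ exists, and Lemma \ref{lem:realize} applies to the restriction of $V$ to $[s,\infty)$.
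\end{proof}

\section{Poisson demand with returns}\label{sec:poisson}

In the Poisson model the generator is $L_mf(n)=m[f(n-1)-f(n)]+If(n)$. Lemma \ref{lem:cap} and Proposition \ref{prop:upper} hold with the same proofs for polynomially bounded $f$ on $\mathbb Z$ that vanish for $n\leq s$. Dynkin's formula replaces It\^o's, and no smoothness is needed.

Write $\nu_i=\nu([i,\infty))$ and $Jw(n)=\sum_{i\geq1}\nu_iw(n+i)$, so that $\sum_{i\geq1}\nu_i=\rho$. In terms of $w(n)=V(n)-V(n-1)$, the equation $\cH V=g$ becomes
\begin{equation}\label{eq:lattice}
\max_{m\in M}\{r(m)-mw(n)\}+Jw(n)=g(n).
\end{equation}

\begin{lemma}\label{lem:lattice}
For polynomially bounded $g$, equation \eqref{eq:lattice} has a unique polynomially bounded solution $W[g]$ on $\mathbb Z$. If $c_1\leq g_2-g_1\leq c_2$ on $[n,\infty)$, where $0\leq c_1\leq c_2\leq\infty$, then
\[
\frac{c_1}{\bar m-\rho}\leq W[g_1](n)-W[g_2](n)\leq\frac{c_2}{\underline m-\rho}.
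\]
\end{lemma}

\begin{proof}
The equation says that $w=\max_m(r(m)+Jw-g)/m$. In the norm $\sup_n|w(n)|/(Q+|n|)^j$, the right side has Lipschitz constant at most $\sum_i\nu_i(1+i/Q)^j/\underline m$. For each $j$ this is less than one when $Q$ is large, which gives existence and uniqueness.

The right side is monotone in $w$ and in $-g$, and at $n$ it uses only values on $[n,\infty)$. By iteration, $g_1\leq g_2$ on $[n,\infty)$ implies $W[g_1]\geq W[g_2]$ there. Adding a constant $c\geq0$ to $w$ lowers the left side of \eqref{eq:lattice} by between $(\underline m-\rho)c$ and $(\bar m-\rho)c$. Comparing $W[g_2]+c$ with $W[g_1]$ gives both bounds.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:poisson}}]
Let $w=W[h+\gamma]$, $d(n)=w(n+1)-w(n)$ and $\Delta h(n)=h(n+1)-h(n)$. Lemma \ref{lem:lattice}, applied to $h+\gamma$ and its translate, gives
\begin{equation}\label{eq:d}
d(n)\leq-\frac{h(1)}{\bar m-\rho}\qquad\text{for }n\geq0.
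\end{equation}
Likewise, for $g_0(n)=\gamma-h(-1)n$ the increments of $W[g_0]$ are at least $h(-1)/(\bar m-\rho)$. Since $h+\gamma\geq g_0$ on $\mathbb Z$, we have $w\leq W[g_0]$. Thus $w(n)\to-\infty$ as $|n|\to\infty$, and there is a largest $n_0\leq-1$ with $d(n_0)\geq0$. Put $\hat z=n_0+1$.

Taking differences in \eqref{eq:lattice} gives
\begin{equation}\label{eq:dd}
m_nd(n)=Jd(n)-\Delta h(n)\qquad\text{for some }m_n\in[\underline m,\bar m].
\end{equation}
Let $n\leq n_0$, and let $\tilde d$ be any sequence that equals $d$ on $(n_0,\infty)$ and is nonnegative on $(n,n_0]$. Since $\nu_i$ is nonincreasing, $d<0$ on $(n_0,\infty)$ and $h$ is convex,
\begin{equation}\label{eq:shift}
J\tilde d(n)-\Delta h(n)\geq Jd(n_0)-\Delta h(n_0)\geq0.
\end{equation}
By \eqref{eq:dd}, \eqref{eq:shift} and downward induction, $d\geq0$ on $(-\infty,n_0]$. So $w$ is nondecreasing up to $\hat z$ and strictly decreasing afterwards. Let $\mu(p^*(n))$ be the largest maximizer in \eqref{eq:lattice}. Then $p^*$ is a nondecreasing function of $w$, and it has the stated shape.

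By Lemma \ref{lem:lattice}, $\sum_nw(n)^+$ is continuous in $\gamma$ and takes every positive value. Choose $\gamma$ so that it equals $K$. Then $\{w>0\}=\{s+1,\dots,S\}$ for some integers $s<\hat z\leq S$. Let $\tilde w=w1_{\{n>s\}}$ and $V(n)=\sum_{i\leq n}\tilde w(i)$. The function $V$ satisfies \eqref{eq:ub2}, $V(S)=K$, and $\cH V(n)=h(n)+\gamma$ for $n>s$.

For $n\leq s$, inequality \eqref{eq:ub1} says that $G(n):=\max_Mr+J\tilde w(n)-h(n)-\gamma\leq0$. We have $G(s)\leq0$ by \eqref{eq:lattice}, because $w(s)\leq0$. Applying \eqref{eq:shift} to the increments of $\tilde w$ gives $G(n)\leq G(n+1)$ for $n<s$. So \eqref{eq:ub1} holds, and the $(s,S,p^*)$ policy is optimal by Proposition \ref{prop:upper}.

Finally, $\hat z<0$ if and only if $d(-1)<0$. By \eqref{eq:dd}, this means
\[
\sum_{i\geq1}\nu_i|d(i-1)|>h(-1).
\]
By \eqref{eq:d}, the sum is at least $\rho h(1)/(\bar m-\rho)$, which exceeds $h(-1)$ when $\rho>\vartheta\bar m$. If $h$ is linear on $[0,\infty)$, Lemma \ref{lem:lattice} bounds the sum by $\rho h(1)/(\underline m-\rho)$, which is at most $h(-1)$ when $\rho\leq\vartheta\underline m$.
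\end{proof}

\section{Conclusions}\label{sec:conclusion}

The two parts of the usual $(s,S,p)$ description behave differently when the demand model is enlarged. With convex costs and the long-run average criterion, the ordering rule survives any continuous positive variance function and price-independent compound Poisson jumps of both signs. The single-peaked price survives for all demand curves and costs exactly when there are no bulk demands and $a(m)=\alpha+\beta m$ with $\beta\geq0$ and $\alpha\geq\lambda\beta^2$. We have not treated discounting, lead times, or returns and bulk demands whose law depends on the price.

\appendix

\section{Proof of Lemma \ref{lem:cap}}\label{app}

The policy $\phi_b$ uses the price process of $\phi$, so it faces the same demand $D$. Let $\tilde Z$ be its inventory and $Z$ that of $\phi$. A \emph{review} takes place at each order time of $\phi$. An \emph{extra review} takes place at any other time at which $\tilde Z<Z$ and $\tilde Z\leq0$. At a review of either kind, $\phi_b$ orders up to $\min\{Z,b\}$ if $\tilde Z$ is below this level. It places no other orders, so it is capped at $b$.

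Each review leaves either $\tilde Z=Z$ or $b\leq\tilde Z<Z$, and $Z-\tilde Z$ is constant between reviews. So at all times either $\tilde Z=Z$ or $0<\tilde Z<Z$. It follows that $h(\tilde Z)\leq h(Z)$, and that $\phi_b$ has never ordered a larger total quantity than $\phi$. The only additional cost is at most $K$ for each extra review.

An extra review requires $D$ to have increased by at least $b$ since the preceding review. In particular, reviews do not accumulate. Write $D=Y+X$, where $Y$ is increasing with $Y_T\leq(\bar m-\rho)T$, and $X$ is a martingale with $\E X_T^2\leq CT$. Over an interval between reviews that ends with an extra review, the increments satisfy
\[
1\leq\frac{2\,\Delta Y}{b}+\frac{4(\Delta X)^2}{b^2}.
\]
Sum the right side over all intervals between reviews, truncated at $T$, and use the orthogonality of martingale increments. The expected number of extra reviews in $[0,T]$ is then at most $CT/b$, which proves the lemma. \qed

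\end{document}
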